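# A Deterministic Quasi-Polynomial Algorithm for Bayesian Poisson and Logistic Regression with Bounded Predictor Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce AdaCL, a deterministic algorithm that computes the log evidence, posterior mean and posterior covariance of Poisson and logistic regression to additive error $\varepsilon$. The design is arbitrary and the prior is Gaussian or flat. The algorithm uses $\exp(O((1+R^2)\log^8N))$ arithmetic operations, where $R^2$ is the largest posterior variance of a linear predictor. Here $N$ is a known bound on the dimension, the sample size, $1/\varepsilon$, the magnitudes of the inputs and the posterior second moment. The cost is quasi-polynomial in $N$ when $R$ is polylogarithmic, and $R$ need not be known. Gaussian variational inference, by comparison, can miss the log evidence by a constant per dimension even when $R$ is constant.

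## 1 Introduction

Bayesian inference in a generalized linear model requires integrating against a posterior

$$\pi(x)=\frac{e^{-V(x)}}{Z},\qquad V(x)=\frac12x^TQx+q^Tx+\sum_{i=1}^m\phi_i(a_i^Tx),\qquad x\in\mathbb R^n. \tag{1}$$

The constant $Z$ is the *evidence*, and the $a_i^Tx$ are the *linear predictors*. Poisson regression has $\phi_i(t)=e^t$ and logistic regression has $\phi_i(t)=\log(1+e^t)$, with the responses absorbed into $q$.

Gaussian variational inference (GVI) minimizes $\mathcal F(\mu)=\mathrm{D_{KL}}(\mu\|\pi)-\log Z$ over Gaussian $\mu$. Park et al. (2026a) proved that an adaptive Bures–Wasserstein gradient method solves this problem for convex $V$ without global smoothness, under a growth condition and an eigenvalue bound on the iterates. For Poisson regression their method is entirely deterministic. Two obstacles separate such a guarantee from deterministic computation of the posterior itself.

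(i) *The best Gaussian can be far from $\pi$.* For $V(x)=\sum_i(e^{x_i}-x_i)$ we have $Z=1$. The optimal Gaussian is $\mathcal N(-\frac12\mathbf 1,I)$, where $\mathcal F=(1-\frac12\log2\pi)n\approx0.081n$.

(ii) *The efficient ways to drop the Gaussian restriction use randomness.* The unrestricted Wasserstein gradient flow of $\mathcal F$ is the law of the Langevin diffusion (Jordan et al., 1998), which is simulated by Monte Carlo. For black-box log-concave targets, randomness is provably necessary (Bárány & Füredi, 1987).

We show that the structure of (1) allows this flow to be simulated deterministically. The cost is governed by the affine-invariant quantity

$$R^2=\max_i\operatorname{Var}_\pi(a_i^Tx). \tag{2}$$

Our method, ***Ada**ptive **C**ubature **L**angevin (AdaCL)*, drives the discretized diffusion with a finite list of noise sequences. It learns its preconditioner and starting point along the way.

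### 1.1 Contributions

- We compute $\log Z$ and the first two moments to error $\varepsilon$ in $\exp(O((1+R^2)\log^8N))$ operations for Poisson, logistic and related models, with $N$ as in the abstract (Corollary 5.1). We know of no earlier deterministic subexponential algorithm with this accuracy for arbitrary designs, even for constant $R$.
- We bound all derivatives of a Langevin trajectory with respect to its noise, for potentials satisfying Assumption 2.1. The bounds do not depend on the dimension, the sample size or the condition number (Theorem 3.2). They yield the cubature rule (Theorem 3.3).
- We find starting points that mix in polylogarithmic time, and an annealing path on which every predictor variance is at most $R^2+4$. This is why the cost depends on the *posterior* variance, and why flat priors are allowed.
- For the flat-prior Poisson model of Park et al. (2026a), $R$ is polylogarithmic for every design whose posterior expected counts are at least inverse polylogarithmic (Lemma 5.2).

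## 2 Preliminaries

Earlier work, and the origin of the techniques we borrow, are discussed in Appendix A.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm HS}$ for the Euclidean norm of all entries of a tensor. Costs count real arithmetic operations, square roots, logarithms and evaluations of $\phi_i$ and $\phi_i'$.

**Assumption 2.1.** *For $L\ge3$, a potential (1) with smooth $\phi_i$ is* $L$-admissible *if the following hold.*

*(i) There are functions $\omega_i\ge0$ such that, for all $t$, $x$ and $j\ge1$,*
$$|\phi_i^{(j+2)}(t)|\le9\,j!\,\omega_i(t),\qquad\sum_i\omega_i(a_i^Tx)\,a_ia_i^T\preceq\nabla^2V(x).$$

*(ii) $\nabla^2V\succeq I/L$. The numbers $n,m,\|Q\|,\|q\|,\|a_i\|,|\phi_i'(0)|$ are at most $L$, and $|\phi_i^{(j+1)}|\le L\,j!$ for all $j\ge1$.*

Part (i) is the structural condition. It is an all-orders form of the generalized self-concordance of Bach (2010), and it survives linear changes of variables and the addition of convex quadratics. Part (ii) affects the exponent of the cost only through $\log L$. Section 5 obtains it for Poisson regression by truncation. We call a quantity *polynomial* if it is at most $L^{O(1)}$.

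For an admissible potential, let $\xi_t^x$ solve $d\xi_t=-\nabla V(\xi_t)\,dt+\sqrt2\,dW_t$ with $\xi_0=x$. All starting points share the Brownian motion $W$, and $P_t$ denotes the semigroup. We use four published facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). If $\nabla^2V\succ0$, then $\operatorname{Var}_\pi(e^Tx)\le\mathbb E_\pi[e^T(\nabla^2V)^{-1}e]$ (Brascamp & Lieb, 1976).

**(F2)** A log-concave measure with covariance at most $I$ satisfies $\operatorname{Var}f\le\kappa\,\mathbb E\|\nabla f\|^2$, where $\kappa=C\log(2n)\ge1$ and $C$ is absolute (Klartag, 2023).

**(F3)** For convex $V$, $(P_s|f|(x))^2\le P_s(f^2)(x')\,e^{\|x-x'\|^2/(2s)}$ (Wang, 1997).

**(F4)** Under the standard Gaussian measure, a smooth tensor-valued $f$ of mean zero satisfies $\big\|\|f\|_{\rm HS}\big\|_p\le2\sqrt p\,\big\|\|\nabla f\|_{\rm HS}\big\|_p$ for $p\ge2$. This follows from Pisier (1986, Theorem 2.2) and Gaussian moment comparison.

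## 3 Regularity & mixing of Langevin trajectories

We first study the discretized diffusion as a function of its noise.

**Definition 3.1** (Run)**.** *A* run *of length $S=Kh$ and width $\rho\ge1$ maps $z=(z_0,\dots,z_{K-1})$ to $X_K$, where $X_0$ is fixed and*
$$X_{k+1}=X_k-h\nabla V_k(X_k)+\sqrt{2h}\,z_k. \tag{3}$$
*Each $V_k$ is $L$-admissible, with $\nabla^2V_k\preceq I/h$ and all $\|a_i\|\le\rho$. At most once, between two steps, the iterate may be multiplied by a fixed matrix of norm at most 2.*

The multiplication accommodates a change of preconditioner. By convexity, each map $x\mapsto x-h\nabla V_k(x)$ is nonexpansive.

**Theorem 3.2.** *Put $\Lambda=300\rho\sqrt S$. For every iterate $X_k$ of a run, every $e$ with $\|e\|\le\rho$, every $z$ and every $j\ge1$,*
$$\|\nabla_z^j(e^TX_k)\|_{\rm HS}\le j!\,\Lambda^j.$$

The proof, in Appendix B.1, charges each nonlinear term to the energy dissipated by a lower-order derivative. Large curvature increases both in the same proportion, so it cancels from the bound.

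### 3.1 Cubature and starting points

A *$k$-design* is a finitely supported random vector whose moments up to degree $k$ are those of a standard Gaussian.

**Theorem 3.3.** *Let $X,X'$ be runs of length at most $S\ge1$ and width $\rho$. Each reads its noise from distinct coordinates of $z\in\mathbb R^D$, and the two may share coordinates. Suppose that $D$, $S$, $\rho$ and the norms of the starting points are at most $L$. For an integer $r\ge2$, let*
$$\hat z=M^{-1/2}(v_1+\dots+v_M),\qquad M=\lceil2^{11}r^3\Lambda^2\rceil, \tag{4}$$
*where the $v_l$ are independent $2r^2$-designs. Replacing a standard Gaussian $z$ by $\hat z$ changes $\mathbb EX$ and $\mathbb E[XX'^T]$ by at most $L^{O(1)}4^{-r}$.*

*For $r=O(\log L)$, the designs can be chosen so that the atoms and weights of $\hat z$ can be listed in $\exp(O(\rho^2S\log^6L))$ operations.*

The proof is in Appendix B.2. Since $S$ appears in the exponent, we can afford only short trajectories. We therefore need starting points from which the diffusion mixes quickly. For a horizon $T\ge1$, define

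$$d(x,x')=\big(\mathbb E\|\xi_T^x-\xi_T^{x'}\|^2\big)^{1/2},\qquad g(x)=\Big(\int d(x,x')^2\,d\pi(x')\Big)^{1/2}.$$

Convexity gives $d(x,x')\le\|x-x'\|$, and the triangle inequality gives

$$|g(x)-g(x')|\le d(x,x')\le g(x)+g(x'). \tag{5}$$

We call $x$ an *anchor* if $g(x)\le1$.

**Proposition 3.4.** *Let $V$ be admissible with $\operatorname{Cov}(\pi)\preceq I$.*

*(i) $\int g^2d\pi\le2\kappa n\,e^{-T/(2\kappa)}$.*

*(ii) If $\int g^2d\pi\le\frac12$ and $x$ is an anchor, then every $f\in L^2(\pi)$ satisfies*
$$|P_{34T}f(x)-\mathbb E_\pi f|\le3e^{-T/\kappa}\sqrt{\operatorname{Var}_\pi f}.$$

Thus, for $T$ a large multiple of $\kappa\log L$, most points under $\pi$ are anchors, and every anchor mixes in time $O(T)$. The proof is in Appendix B.3.

## 4 Convergence analysis of AdaCL

Let $\mathcal B$ be a centered ball of polynomial radius $B_0\ge1$ containing the mean of $\pi$. Such a radius is computable from $L$ by Assumption 2.1(ii). For a sufficiently large polynomial $U$ and $\theta=(u,w,y)\in\Theta=[0,U]\times[0,1]^m\times\mathcal B$, set

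$$V_\theta(x)=V(x)+\frac u2\|x\|^2+\frac12\sum_iw_i\big(a_i^T(x-y)\big)^2,\qquad\Psi(\theta)=-\log\int e^{-V_\theta}.$$

Write $\pi_\theta$ for the corresponding measure and $R_\theta$ for its quantity (2). The gradient $\nabla\Psi(\theta)=\mathbb E_{\pi_\theta}\nabla_\theta V_\theta$ is determined by the first two moments of $\pi_\theta$.

The algorithm follows the saddle points of

$$\mathcal L_s(w,y)=\Psi(0,w,y)-\frac s2\sum_iw_i-\frac\alpha2\|w\|^2+\frac\alpha2\|y\|^2$$

as $s$ increases. Put $F_s=(-\nabla_w\mathcal L_s,\nabla_y\mathcal L_s)$.

To *move* to a parameter value means to traverse the segment to it in substeps of length at most $L^{-b}$. Each substep $\theta\to\theta'$ calls Proposition 4.2 below and adds the resulting estimate of $\nabla\Psi(\theta)^T(\theta'-\theta)$ to $\hat\Psi$. Appendix C.3 fixes $b,\alpha,\eta,\Delta,\delta_s,K_0$ in terms of $L$ alone.

> **Algorithm 1** **Ada**ptive **C**ubature **L**angevin (AdaCL)
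>
> **Input:** the representation (1) and the bound $L$.
> 1. Set $\theta=(U,\mathbf 1,0)$, $(\Sigma,x)=(I/U,0)$ and $\hat\Psi=V(0)-\frac n2\log(2\pi/U)$.
> 2. Move to $(0,\mathbf 1,0)$ and set $s=-1$.
> 3. Repeat $K_0$ times: estimate $F_s(w,y)$ by $\hat F_s$, and move $(w,y)$ to the projection of $(w,y)-\eta\hat F_s$ onto $[0,1]^m\times\mathcal B$.
> 4. While $\|w\|>\Delta$: make one such move, then increase $s$ by $\delta_s$.
> 5. Move to $w=0$. Return $-\hat\Psi$ and the estimated mean and covariance.

**Theorem 4.1.** *For every $L$-admissible $V$, AdaCL returns $\log Z$, $\mathbb E_\pi x$ and $\operatorname{Cov}(\pi)$, each with error at most $1/L$. It is deterministic, does not need $R$, and uses*
$$\exp\big(O((1+R^2)\log^8L)\big)$$
*operations.*

### 4.1 Carrying an anchor along the path

Fix a polynomial $B$ with $B^2\ge8+8\sup_\Theta\mathbb E_{\pi_\theta}\|x\|^2$. A *state at $\theta$* is a pair $(\Sigma,x)$ such that

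- $\frac12\Sigma\preceq\operatorname{Cov}(\pi_\theta)\preceq\Sigma$ and $\|x\|\le B$;
- $x$ is an anchor for $V_\theta$ in the coordinates whitened by the Cholesky factor of $\Sigma$.

**Proposition 4.2.** *For every sufficiently large constant $b$, the following holds when $T$ is a sufficiently large constant multiple of $\kappa\log L$. Given a state at $\theta$ and a point $\theta'\in\Theta$ with $\|\theta-\theta'\|\le L^{-b}$, one can compute the first two moments of $\pi_\theta$ within $L^{-b}$, and a state at $\theta'$. The computation is deterministic and costs $\exp(O((1+R_\theta^2)\log^8L))$.*

The new anchor is selected among the endpoints of the cubature trajectories; see Appendix C.1.

### 4.2 Controlling the variances along the path

Ordinary tempering gives no bound on $R_\theta$ in terms of $R$. On our path, $w_i$ acts as a multiplier for a constraint on the $i$th predictor variance.

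**Lemma 4.3.** *Let $0<\alpha\le\frac14$. The operator $F_s$ is $\alpha$-strongly monotone, and $\mathcal L_s$ has a unique saddle point $\zeta_s=(w^s,y^s)$ on $[0,1]^m\times\mathcal B$. Moreover:*

*(i) $R^2_{(0,\zeta_s)}\le\max\{1,s+\frac12\}$;*

*(ii) if $s\ge R^2+1$, then $\sum_iw_i^s\le\alpha B_0^2$.*

Appendices C.2 and C.3 prove this lemma and Theorem 4.1.

## 5 Applications

### 5.1 Poisson and logistic regression

The next statement assumes neither global smoothness nor strong convexity.

**Corollary 5.1.** *In (1), let $Q\succeq0$ and $Z<\infty$. Let each $\phi_i(t)$ be $c_ie^t$ or $c_i\log(1+b_ie^t)$, with $b_i,c_i>0$. Suppose a known $N\ge3$ bounds*
$$n,\ m,\ 1/\varepsilon,\ \|Q\|,\ \|q\|,\ \|a_i\|,\ b_i,\ c_i,\ \mathbb E_\pi\|x\|^2.$$
*Then $\log Z$, $\mathbb E_\pi x$ and $\operatorname{Cov}(\pi)$ can be computed deterministically within $\varepsilon$ in $\exp(O((1+R^2)\log^8N))$ operations.*

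This class includes Poisson, logistic and binomial regression, and log-link Gamma regression with known shape. It contains every integrable potential in Lemma E.2 of Park et al. (2026a). Two conditions bound $R$.

**Lemma 5.2.** *In the setting of Corollary 5.1:*

*(i) If $Q\succ0$, then $R^2\le\max_ia_i^TQ^{-1}a_i$.*

*(ii) If $\phi_i(t)=c_ie^t$ and $\mu_i=\mathbb E_\pi[c_ie^{a_i^Tx}]$, then $\operatorname{Var}_\pi(a_i^Tx)\le9\max\{1,\mu_i^{-2}\}$.*

By (i), a standard Gaussian prior and rows of bounded norm give $R=O(1)$, whatever the responses and the correlations among rows. Part (ii) needs no prior. In Poisson regression, $\mu_i$ is the posterior expected count of observation $i$.

### 5.2 Spin systems

Assumption 2.1 does not require the individual $\phi_i$ to be convex.

**Corollary 5.3.** *Let $0<\delta,\varepsilon<1$, $0\preceq J\preceq(1-\delta)I$ and $f\in\mathbb R^n$. Then*
$$\log\sum_{\sigma\in\{\pm1\}^n}e^{\sigma^TJ\sigma/2+f^T\sigma}$$
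*can be computed deterministically within $\varepsilon$ in $\exp(O(\delta^{-3}\log^8(3n/(\delta\varepsilon))))$ operations.*

The proofs for this section are in Appendix D.

## 6 Conclusion

Under polynomial size bounds, Poisson and logistic posteriors with polylogarithmic predictor variances can be integrated deterministically to inverse-polynomial accuracy in quasi-polynomial time. This is a complexity result, and the exponents are too large for practical use.

We have not obtained polynomial time for constant $R$, and we do not know whether the exponential dependence on $R^2$ is necessary. Steep exponential terms approximate the indicator of a polytope, so the second question is closely tied to deterministic volume computation.

# Appendix

## A Prior work and motivation

### A.1 Variational inference

Lambert et al. (2022), Diao et al. (2023) and Park et al. (2026a,b) bound the cost of reaching the best Gaussian. Katsevich & Rigollet (2024) bound its approximation error when the sample size is large relative to the dimension. Katsevich & Katsevich (2026) extend Laplace asymptotics up to the concentration threshold. Our result assumes no relation between $m$ and $n$, and $\pi$ need not be close to a Gaussian.

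### A.2 Randomized and deterministic integration

Randomized algorithms integrate log-concave functions in polynomial time (Dyer et al., 1991; Lovász & Vempala, 2006). We borrow from them the plan of annealing with repeated covariance estimation.

Efficient deterministic estimates for general explicit polytopes lose exponential factors; see Barvinok & Rudelson (2021) and *Deterministic volume bounds for explicit polytopes by Gaussian least squares* (arXiv:2612.17619). The closest result in accuracy is that of Barvinok (2026), who obtains small relative error for weak local perturbations of Gaussian and exponential product measures. Theorem 4.1 needs neither locality nor weak interactions. Corollary 5.3 uses the Gaussian decomposition exploited by Bauerschmidt & Bodineau (2019).

### A.3 Sources of the techniques

The generator (4) and the replacement of one summand at a time are due to Kane (2011). O'Donnell et al. (2020) and Kelley & Meka (2022) analyze it through local concentration of low-degree polynomials. Moment matching for diffusions goes back to Lyons & Victoir (2004), and Litterer & Lyons (2012) use Carathéodory reduction in that setting. The energy on vector fields in Appendix B.3 is that of Helffer & Sjöstrand (1994).

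Our additions are the dissipation estimate, the use of convexity to pass from polynomials to entire trajectories, the selection of anchors, and the variance-constrained path.

## B Deferred proofs for Section 3

### B.1 Proof of Theorem 3.2

Fix $z$. Write $D^j=\nabla_z^j/j!$, $Y_{ik}=a_i^TX_k$, $\omega_{ik}=\omega_i(Y_{ik})$ and $H_k=\nabla^2V_k(X_k)$. We suppress the dependence of $a_i,\phi_i,\omega_i$ on $k$.

For a tensor $A$ of order $j$ with $\|A\|_{\rm HS}\le1$, put

$$J_k=\langle D^jX_k,A\rangle\in\mathbb R^n,\qquad E_k^2=\|J_k\|^2+h\sum_{l<k}J_l^TH_lJ_l.$$

Let $\alpha_j$ be the supremum of $E_k$ over $A$ and all iterates. Symmetrizing $A$ does not change $J_k$, so we may take $A$ symmetric when bounding $\alpha_j$. By the definition and Assumption 2.1(i), every $e$ with $\|e\|\le\rho$ and every tensor $A'$ of order $j$ satisfy

$$\|D^j(e^TX_k)\|_{\rm HS}\le\rho\alpha_j,\qquad h\sum_{i,k}\omega_{ik}\langle D^jY_{ik},A'\rangle^2\le\alpha_j^2\|A'\|_{\rm HS}^2. \tag{6}$$

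The optional matrix multiplication at most doubles $E_k$.

*First order.* Here $J_{k+1}=(I-hH_k)J_k+\sqrt{2h}A_k$, where $A_k$ is the $k$th block of $A$. Since
$$\|(I-hH_k)J_k\|^2\le\|J_k\|^2-hJ_k^TH_kJ_k,$$
we have $E_{k+1}\le E_k+\sqrt{2h}\|A_k\|$. Cauchy–Schwarz gives $\alpha_1\le2\sqrt{2S}$.

*Higher orders.* For $j\ge2$, the chain rule gives $J_{k+1}=(I-hH_k)J_k-h\sum_i\omega_{ik}e_{ik}a_i$, where

$$\omega_{ik}e_{ik}=\sum_{l=2}^j\frac{\phi_i^{(l+1)}(Y_{ik})}{l!}\sum_{j_1+\dots+j_l=j}\langle D^{j_1}Y_{ik}\otimes\dots\otimes D^{j_l}Y_{ik},A\rangle.$$

The inner sum is over positive integers. Each coefficient has magnitude at most $9\omega_{ik}$, so we can set $e_{ik}=0$ when $\omega_{ik}=0$.

Let $p=H_k^{1/2}J_k$ and $p'=H_k^{-1/2}\sum_i\omega_{ik}e_{ik}a_i$. Assumption 2.1(i) and Cauchy–Schwarz imply $\|p'\|^2\le\sum_i\omega_{ik}e_{ik}^2$. Using $hH_k\preceq I$,

$$\|J_{k+1}\|^2\le\|J_k\|^2-2h\,p^T(p+p')+h\|p+p'\|^2=\|J_k\|^2-h\|p\|^2+h\|p'\|^2.$$

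Hence every $E_k$ is at most $2(h\sum_{i,k}\omega_{ik}e_{ik}^2)^{1/2}$.

Fix $(j_1,\dots,j_l)$ and view $A$ as a matrix whose columns $A^{(\nu)}$ are tensors of order $j_1$. By Cauchy–Schwarz and the first part of (6),

$$\langle D^{j_1}Y_{ik}\otimes\dots\otimes D^{j_l}Y_{ik},A\rangle^2\le\prod_{s=2}^l(\rho\alpha_{j_s})^2\sum_\nu\langle D^{j_1}Y_{ik},A^{(\nu)}\rangle^2.$$

Multiply by $h\omega_{ik}$, sum over $i,k$, and apply the second part of (6) to each column. With $\beta_j=\rho\alpha_j$, Minkowski's inequality yields

$$\beta_j\le18\sum_{l\ge2}\ \sum_{j_1+\dots+j_l=j}\beta_{j_1}\cdots\beta_{j_l}.$$

Set $\sigma_j=\sum_{i\le j}\beta_i\Lambda^{-i}$. Then $\sigma_1\le0.01$, and $\sigma_{j-1}\le0.02$ implies
$$\sigma_j\le0.01+\frac{18\sigma_{j-1}^2}{1-\sigma_{j-1}}\le0.02.$$
Thus $\beta_j\le\Lambda^j$ for all $j$, and (6) proves the claim. ∎

### B.2 Proof of Theorem 3.3

Fix $z^0$ and regard the iterates as functions of $v$ through $z=z^0+M^{-1/2}v$. We compare a Gaussian $v$ with a $2r^2$-design. Let $\Pi$ be the Gaussian orthogonal projection onto polynomials in $v$ of degree less than $r$. Put $\hat X_k=\Pi X_k$.

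*Step 1: Gaussian approximation.* Let $Y=a_i^TX_k$, $\hat Y=\Pi Y$ and $\bar Y=\mathbb EY$. Theorem 3.2 gives $\|\nabla_v^jY\|_{\rm HS}\le j!\vartheta^j$, where $\vartheta=\Lambda/\sqrt M$ satisfies $2\sqrt{2r}\,r\vartheta\le1/16$.

The derivatives of $Y-\hat Y$ of orders $0,\dots,r-1$ have mean zero, and its $r$th derivative equals that of $Y$. Apply (F4) with $p=2r$, using it $r$ times for $Y-\hat Y$ and once for $Y-\bar Y$. This gives

$$\|Y-\hat Y\|_{2r}\le16^{-r},\qquad\|\hat Y-\bar Y\|_{2r}\le1/8. \tag{7}$$

An integer $r$ has $2^{r-1}$ compositions, so the chain rule and Assumption 2.1(ii) give $\|\nabla_v^r\phi_i'(Y)\|_{\rm HS}\le L\,r!(2\vartheta)^r$. The same argument then gives $\|\phi_i'(Y)-\Pi\phi_i'(Y)\|_2\le L8^{-r}$. As $\phi_i'$ is $L$-Lipschitz, the residual

$$\mathcal R_{ik}=\phi_i'(\hat Y)-\Pi\phi_i'(Y)$$

has Gaussian $L^2$ norm at most $2L8^{-r}$.

*Step 2: The residual under the design.* Let $\psi$ be the Taylor polynomial of $\phi_i'$ at $\bar Y$ of degree $r-1$. For every real $t$, $|\phi_i'(t)-\psi(t)|\le L|t-\bar Y|^r$. Thus $\mathcal R_{ik}$ differs from the polynomial $\psi(\hat Y)-\Pi\phi_i'(Y)$ by at most $L|\hat Y-\bar Y|^r$.

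That polynomial and $(\hat Y-\bar Y)^r$ have degree at most $r^2$, so their $L^2$ norms are the same under both laws. Using (7) once under each law, $\|\mathcal R_{ik}\|_2\le4L8^{-r}$ under the design.

*Step 3: Stability.* Applying $\Pi$ to (3) gives, for every $v$,

$$\hat X_{k+1}=\hat X_k-h\nabla V_k(\hat X_k)+\sqrt{2h}\,z_k+h\sum_i\mathcal R_{ik}a_i.$$

Nonexpansiveness yields $\|X_K-\hat X_K\|\le2h\rho\sum_{i,k}|\mathcal R_{ik}|$ pointwise. Under either law, this difference has $L^2$ norm at most $8Sm\rho L8^{-r}$. Nonexpansiveness also gives $\|X_K\|\le L^{O(1)}(1+\|z\|)$.

The same estimates hold for the second run. The first and mixed second moments of the two polynomial approximants agree under both laws. Hence those of $X,X'$ differ by at most $L^{O(1)}8^{-r}(1+\|z^0\|)$.

*Step 4: Replacement.* Replace $v_1,\dots,v_M$ by Gaussians one at a time, conditioning on the other summands. In every replacement, $\mathbb E\|z^0\|\le\sqrt D$. The total error is at most $ML^{O(1)}8^{-r}\le L^{O(1)}4^{-r}$.

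*Construction.* Let $k=2r^2$. Round the nodes of the $(k+1)$-point Gauss–Hermite rule to $k^{O(1)}$ bits, and solve the Vandermonde system for weights matching moments $0,\dots,k$. These weights stay positive, because the exact weights and node gaps are at least $2^{-k^{O(1)}}$. This is a one-dimensional $k$-design.

Add coordinates one at a time by taking the product with this rule. After each product, use Carathéodory's theorem to keep at most $(D+1)^k$ atoms with the same moments. This takes $(D+1)^{O(k)}$ operations. The sum (4) has at most $(D+1)^{kM}=\exp(O(r^5\rho^2S\log L))$ atoms. ∎

### B.3 Proof of Proposition 3.4

Write $H=\nabla^2V$. All derivatives of $V$ of order at least two are bounded. The spatial derivatives of the flow are therefore bounded on finite time intervals, which justifies the calculations below.

*(i)* For a vector field $w$, define
$$\mathcal E(w)=\mathbb E_\pi\big[\|\nabla w\|_{\rm HS}^2+w^THw\big],\qquad\nabla^*w=\nabla V^Tw-\operatorname{div}w.$$
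Integration by parts gives

$$\mathbb E_\pi(\nabla^*w)^2=\mathbb E_\pi\big[\operatorname{tr}((\nabla w)^2)+w^THw\big]\le\mathcal E(w),\qquad\mathbb E_\pi w=\mathbb E_\pi[(x-\mathbb E_\pi x)\nabla^*w].$$

Since the covariance is at most $I$, we get $\|\mathbb E_\pi w\|^2\le\mathcal E(w)$. Together with (F2), this gives

$$\mathbb E_\pi\|w\|^2\le2\kappa\,\mathcal E(w). \tag{8}$$

Let $J_t=\nabla_x\xi_t^x$, so that $\dot J_t=-H(\xi_t^x)J_t$. Set $G_t(x)=\mathbb E[J_t^TJ_t]$. The Markov property gives $G_{s+t}(x)=\mathbb E[J_s^TG_t(\xi_s^x)J_s]$. Differentiating at $s=0$,

$$\partial_tG_t=(\Delta-\nabla V\cdot\nabla)G_t-HG_t-G_tH,\qquad G_0=I.$$

Applying (8) to each column of $G_t$,

$$\frac12\frac d{dt}\mathbb E_\pi\|G_t\|_{\rm HS}^2=-\mathbb E_\pi\big[\|\nabla G_t\|_{\rm HS}^2+2\operatorname{tr}(G_tHG_t)\big]\le-\frac1{2\kappa}\mathbb E_\pi\|G_t\|_{\rm HS}^2.$$

Hence $\mathbb E_\pi\operatorname{tr}G_T\le ne^{-T/(2\kappa)}$. Finally, apply (F2) to $x\mapsto\xi_T^x$ with $W$ fixed, and average over $W$. This gives $\int g^2d\pi\le2\kappa\,\mathbb E_\pi\operatorname{tr}G_T$.

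*(ii)* Independently of $W$, draw $x'$ from $\pi$ conditioned on $\{g\le1\}$. This law has density at most 2 relative to $\pi$.

For fixed $x'$, the distance $\mathcal D=\|\xi_T^x-\xi_T^{x'}\|$ has mean at most 2 by (5). By convexity, it is $2\sqrt{2T}$-Lipschitz in $W$ for the Cameron–Martin norm. Gaussian concentration gives $\Pr(\mathcal D>2+t)\le e^{-t^2/(16T)}$. Using $\mathcal D^2\le8+2(\mathcal D-2)_+^2$, we obtain $\mathbb Ee^{\mathcal D^2/(64T)}\le2e^{1/8}$.

By (F3) with $s=32T$ and Cauchy–Schwarz,

$$P_{33T}|f|(x)\le\big(\mathbb EP_{32T}(f^2)(\xi_T^{x'})\big)^{1/2}\big(2e^{1/8}\big)^{1/2}\le3\|f\|_{L^2(\pi)}.$$

Apply this bound to $P_T(f-\mathbb E_\pi f)$, whose norm is at most $e^{-T/\kappa}\sqrt{\operatorname{Var}_\pi f}$ by (F2). ∎

## C Deferred proofs for Section 4

We first record crude bounds that hold uniformly on $\Theta$.

Each $V_\theta$ is $L^{O(1)}$-admissible, also after whitening by the matrix of a state. The Cramér–Rao inequality and (F1) give $L^{-O(1)}I\preceq\operatorname{Cov}(\pi_\theta)\preceq LI$. Strong convexity and the bound on $\nabla V_\theta(0)$ give $\mathbb E_{\pi_\theta}\exp(\|x\|^2/L^C)\le2$ for a constant $C$.

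Differentiating under the integral shows that $\nabla\Psi$ and the first two moments of $\pi_\theta$ have polynomial Lipschitz constants in $\theta$. Also,
$$|V_\theta-V_{\theta'}|\le L^{O(1)}\|\theta-\theta'\|(1+\|x\|^2).$$
Consequently, for large $b$ and $\|\theta-\theta'\|\le L^{-b}$,

$$\Big\|\frac{d\pi_\theta}{d\pi_{\theta'}}\Big\|_{L^2(\pi_{\theta'})}\le2,\qquad0.99\operatorname{Cov}(\pi_\theta)\preceq\operatorname{Cov}(\pi_{\theta'})\preceq1.01\operatorname{Cov}(\pi_\theta). \tag{9}$$

### C.1 Proof of Proposition 4.2

Call an error *negligible* if it can be made smaller than any prescribed constant power of $1/L$. We do this by choosing $T=O(\kappa\log L)$, then $h=L^{-O(1)}$, and then $r=O(\log L)$. Theorem 3.3 is applied with a power of $L$ in place of $L$.

From a polynomially bounded starting point, the diffusion satisfies (3) up to a local error of $L^2$ norm $L^{O(1)}h^{3/2}$. By nonexpansiveness these errors sum to $L^{O(1)}\sqrt h$, which is negligible.

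*Moments.* In the coordinates whitened by $\Sigma$, let $\mu$ be the law of the diffusion for $V_\theta$ at time $34T$, started from the anchor. Let $X(z)$ be the corresponding run. By Proposition 3.4 and Theorem 3.3, the first two moments of $X(\hat z)$ equal those of $\pi_\theta$ up to negligible error.

Return to the original coordinates and let $\Sigma'$ be $3/2$ times the estimated covariance. By (9),
$$\tfrac12\Sigma'\preceq\operatorname{Cov}(\pi_{\theta'})\preceq\Sigma',\qquad\Sigma\preceq4\Sigma'.$$
The change from the old whitened coordinates to the new ones therefore has norm at most 2. In both systems we may take the width to satisfy $\rho^2=O(1+R_\theta^2)$, and this width is computable from $\Sigma$ and $\Sigma'$.

*The new anchor.* Let $d',g'$ refer to $V_{\theta'}$ in the new coordinates. Proposition 3.4(ii), followed by (9) and Cauchy–Schwarz, gives

$$\int g'^2d\mu\le4\Big(\int g'^4d\pi_\theta\Big)^{1/2}\le6\Big(\int g'^2d\pi_{\theta'}\int g'^{14}d\pi_{\theta'}\Big)^{1/8}. \tag{10}$$

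The last integral is polynomial, because $d'$ is bounded by the Euclidean distance. Proposition 3.4(i) therefore makes (10) negligible.

Let $X'(p,z)$ be the run of length $T$ for the new potential from a point $p$. Take independent vectors $\hat z_1,\hat z_2,\hat z_3$ of the form (4), with $M$ chosen for length $35T$. Their concatenation again has that form, since products of designs are designs. With the coordinate changes understood, define the finite sum

$$\operatorname{score}(p)=\mathbb E\big\|X'(p,\hat z_3)-X'(X(\hat z_2),\hat z_3)\big\|^2.$$

Theorem 3.3 and the discretization bound have two consequences.

(a) For each $p$ of norm at most $B$ in the original coordinates, the score equals $\int d'(p,\cdot)^2d\mu$ up to negligible error.

(b) The mean score of $X(\hat z_1)$ equals $\iint d'^2\,d\mu\,d\mu$ up to negligible error. By (5) and (10), the mean score is therefore at most $1/100$.

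The mean squared norm of $X(\hat z_1)$ in the original coordinates is at most $B^2/4$. By Markov's inequality, some atom $p$ has norm at most $B$ and score at most $1/25$. We find one by enumeration. By (5), (a) and (10),

$$g'(p)\le\Big(\int d'(p,\cdot)^2d\mu\Big)^{1/2}+\Big(\int g'^2d\mu\Big)^{1/2}\le1.$$

Thus $(\Sigma',p)$ is a state at $\theta'$. It satisfies the same conditions as the input state, so errors do not accumulate across calls. The cost is $\exp(O(\rho^2T\log^6L))$, and $T=O(\log^2L)$. ∎

### C.2 Proof of Lemma 4.3

The function $\Psi(0,w,y)$ is concave in $w$ by Hölder's inequality and convex in $y$ by (F1). The quadratic terms make $F_s$ $\alpha$-strongly monotone, and compactness of the domain gives a unique saddle point.

*(i)* If $w_i^s=1$, then $\nabla^2V_\theta\succeq a_ia_i^T$, and (F1) bounds the $i$th variance by 1. Otherwise $\partial_{w_i}\mathcal L_s\le0$ at the saddle point, so
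$$\mathbb E_{\pi_\theta}\big(a_i^T(x-y^s)\big)^2\le s+2\alpha\le s+\tfrac12.$$

*(ii)* Let $\bar x\in\mathcal B$ be the mean of $\pi$. The saddle inequalities and Jensen's inequality give

$$-\log Z\le\mathcal L_s(0,y^s)\le\mathcal L_s(w^s,\bar x)\le-\log Z+\frac{R^2-s}2\sum_iw_i^s+\frac\alpha2B_0^2.$$

Rearranging proves the claim. ∎

### C.3 Proof of Theorem 4.1

*Initialization.* We have $|V_{(0,\mathbf 1,0)}(x)-V(0)|\le L^{O(1)}(\|x\|+\|x\|^2)$, and this potential has polynomially bounded Hessian. Neither bound depends on $U$. Integrating against $\mathcal N(0,I/U)$ shows that, for a large polynomial $U$, the initial $\hat\Psi$ has error at most $1/(2L)$.

We may also ensure $UI\preceq\nabla^2V_\theta\preceq2UI$ at the initial $\theta$, so $\Sigma=I/U$ satisfies the covariance bounds. The whitened potential is 1-strongly convex, which gives $g(0)\le L^{O(1)}e^{-T}\le1$. Hence the initial pair is a state.

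*Parameters.* Choose $\Delta\le1$, with $1/\Delta$ polynomial, so that $R_\theta^2$ is $1/\Delta$-Lipschitz. Let $\Lambda_0\ge1$ be a polynomial Lipschitz bound for $F_s$, valid for all $\alpha\le1$. Set

$$\alpha=\frac\Delta{4B_0^2},\qquad\eta=\frac\alpha{\Lambda_0^2},\qquad\tau=\frac{\alpha^2}{2\Lambda_0^2},\qquad\delta_s=\frac{\alpha\tau\Delta}{4\sqrt m}.$$

Take $b$ large enough that $\|\hat F_s-F_s\|\le\tau\Delta/8$.

Strong monotonicity has two standard consequences. The exact projected step contracts the distance to $\zeta_s$ by a factor $1-\tau$. Also, $\|\zeta_{s+\delta_s}-\zeta_s\|\le\sqrt m\,\delta_s/(2\alpha)=\tau\Delta/8$.

*Steps 2 and 3.* At $s=-1$ we have $\partial_{w_i}\mathcal L_s\ge\frac12-\alpha\ge\frac14$, which exceeds the estimation error. Thus $w=\mathbf 1$ throughout these steps, and $R_\theta\le1$ by (F1). After $K_0$ iterations, the distance to $\zeta_{-1}$ is at most
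$$(1-\tau)^{K_0}(\sqrt m+2B_0)+\Delta/8.$$
A polynomial $K_0$ makes this at most $\Delta/2$.

*Steps 4 and 5.* The distance to the current saddle point stays at most $\Delta/2$, because
$$(1-\tau)\Delta/2+\tau\Delta/8+\tau\Delta/8\le\Delta/2.$$
By Lemma 4.3(ii), the loop stops no later than the first time $s\ge R^2+1$. Since $R^2\le L^3$ by (F1), this takes polynomially many iterations.

Each segment traversed in the loop lies within $\Delta/2$ of a saddle point. Lemma 4.3(i) therefore gives $R_\theta^2\le R^2+4$ along it. The final segment lies within $\Delta$ of a parameter with $\pi_\theta=\pi$, so the same bound holds there.

*Accuracy and cost.* The number of segments and their total length have polynomial bounds independent of $b$. The accumulated sum is a Riemann sum for $\nabla\Psi$ along the path, with mesh at most $L^{-b}$ and integrand error $L^{O(1)-b}$. Its total error is $L^{O(1)-b}\le1/(2L)$ for a large constant $b$.

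At the endpoint, $\Psi=-\log Z$, and Proposition 4.2 supplies the mean and covariance. There are polynomially many calls, each with $R_\theta^2\le R^2+4$. ∎

## D Deferred proofs for Section 5

### D.1 Proof of Corollary 5.1

For $\Gamma=N^{O(1)}$ chosen below, define $\tilde V$ by adding $\|x\|^2/(2\Gamma)$ to $V$ and replacing each $c_ie^t$ by $\Gamma\log(1+c_ie^t/\Gamma)$.

*Admissibility.* For $\phi(t)=c\log(1+be^t)$ we have $\phi''(t)=c/(4\cosh^2((t+\log b)/2))$. For real $y$ and complex $|\zeta|\le1$,

$$\left|\frac{\cosh(y+\zeta/2)}{\cosh y}-1\right|\le e^{1/2}-1<\frac23.$$

Hence $|\phi''(t+\zeta)|\le9\phi''(t)$, and Cauchy's estimate gives $|\phi^{(j+2)}|\le9j!\,\phi''$. Thus $\tilde V$ is $N^{O(1)}$-admissible, with $\omega_i$ equal to the second derivative of its $i$th term.

*Comparison on a sublevel set.* Let $x_\star$ minimize $V$, and set $\Omega=\{V\le V(x_\star)+K\}$ with $K=C_1N$ for a large constant $C_1$. Let $A$ be the centered ball of radius $2\sqrt N$, so that $\pi(A)\ge3/4$. For $y\in\Omega$ and $\lambda=1/(2(n+K))$, convexity gives

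$$\pi\big((1-\lambda)A+\lambda y\big)\ge(1-\lambda)^ne^{-\lambda K}\pi(A)\ge3/8.$$

This set must meet $A$, so $\|y\|\le8(n+K)\sqrt N$.

The $\phi_i$ are nonnegative, and on $\Omega$ their sum is at most $V(0)+K+\|q\|\|x\|\le N^{O(1)}$. Since $0\le t-\Gamma\log(1+t/\Gamma)\le t^2/(2\Gamma)$ for $t\ge0$, we obtain $|V-\tilde V|\le N^{O(1)}/\Gamma$ on $\Omega$.

*Tails.* Let $V'$ be either $V$ or $\tilde V$, and let $\gamma$ be the gauge of $\Omega$ about $x_\star$. For large $\Gamma$, we have $V'\ge V'(x_\star)+K/2$ on $\partial\Omega$. Outside $\Omega$, convexity then gives
$$V'\big((x+x_\star)/2\big)\le V'(x)-K\gamma(x)/4.$$
Changing variables,
$$\int_{\Omega^c}\gamma^2e^{-V'}\le2^ne^{-K/4}\int e^{-V'}.$$

Also $\|x\|\le24(n+K)\sqrt N\,\gamma(x)$ outside $\Omega$. Choose $C_1$, and then $\Gamma$, large enough that the two log evidences, means and covariances differ by at most $1/(2N^2)$. The predictor variances for $\tilde V$ are then at most $R^2+1$. Apply Theorem 4.1 to $\tilde V$ with $2N\le L\le N^{O(1)}$. ∎

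### D.2 Proof of Lemma 5.2

Part (i) follows from (F1).

For (ii), we may assume $a_i\ne0$. Let $p=e^{-\Phi}$ be the density of $t=a_i^Tx+\log c_i$, with a mode $t_\star$ and standard deviation $\sigma$. By (F1), $\Phi(t)-e^t$ is convex. Every one-dimensional log-concave density satisfies $\sigma\le1/\|p\|_\infty$ (Lovász & Vempala, 2007, Lemma 5.5).

If $t_\star\ge0$, then $p(t_\star+s)\le\|p\|_\infty e^{1+s-e^s}$ for all $s$. Integrating gives $1\le e\|p\|_\infty$, so $\sigma\le e$.

If $t_\star<0$, then $\Phi$ is nondecreasing on $[0,\infty)$, and $p(t)\le\|p\|_\infty e^{1+t-e^t}$ there. Therefore

$$\mu_i\le\|p\|_\infty\Big(1+\int_0^\infty e^{1+2t-e^t}dt\Big)=3\|p\|_\infty,$$

and $\sigma\le3/\mu_i$. ∎

### D.3 Proof of Corollary 5.3

Write $J=GG^T$, and let $g_i^T$ be the rows of $G$. The Gaussian moment generating function shows that the spin sum equals $2^n(2\pi)^{-n/2}\int e^{-V}$, where

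$$V(x)=\tfrac12\|x\|^2-\sum_i\log\cosh(g_i^Tx+f_i),\qquad\nabla^2V\succeq\delta I.$$

Take $a_i=g_i/\delta$, $\phi_i(t)=-\log\cosh(\delta t+f_i)$ and $\omega_i=\delta^3$. Since $|\cosh\zeta|^{-2}\le4$ for $|\operatorname{Im}\zeta|\le1$, Cauchy's estimate gives $|\phi_i^{(j+2)}|\le4j!\,\delta^{j+2}$. Also $\sum_i\omega_ia_ia_i^T=\delta G^TG\preceq\delta I$.

Hence $V$ is $L$-admissible for $L=4n/(\delta\varepsilon)$, and (F1) gives $R^2\le\delta^{-3}$. Theorem 4.1 completes the proof. ∎
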